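# Slow Local Search for Steiner Trees with Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard local searches for the Steiner problem in graphs take $O(m\log n)$ time per pass, and in experiments they stop after a few passes. We ask whether random noise in the edge costs guarantees polynomially many passes. It does for key-path exchange. It does not when vertex insertion is combined with Steiner-vertex or key-vertex elimination. For every $\varepsilon>0$, we construct $n$-vertex instances with costs in $[1,2]$ and a noise level $\sigma\ge n^{-\varepsilon}$ such that, after each cost receives independent uniform noise from $[0,\sigma]$, the search makes $2^{n^{\Omega(1)}}$ moves with high probability. Neither the starting tree nor the pivoting rule is tailored to the noise. The search starts from the output of the distance network heuristic, and it may take the best move, take a random improving move, or sweep over the vertices in any order. The instances force the search to measure the noise and then cancel it.

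## 1 Introduction

An instance of the *Steiner problem in graphs* consists of a graph $G=(V,E)$ with $n$ vertices, $m$ edges and positive edge costs, together with a set $T$ of *terminals*. A solution is a tree $S=(V_S,E_S)$ containing $T$, and we want a cheap one. The other $p=|V\setminus T|$ vertices are *Steiner vertices*. Those of degree at least three in $S$ are its *key vertices*. Terminals and key vertices divide $S$ into *key paths*.

Four local moves are in common use. *Steiner-vertex insertion* and *Steiner-vertex elimination* add a vertex to $V_S$ or remove one, and take the minimum spanning tree (MST) of the induced subgraph. *Key-path exchange* replaces a key path by a shortest path between the two pieces it joins. *Key-vertex elimination* deletes a key vertex with its key paths, and reconnects the pieces by an MST of the shortest paths between them. Uchoa and Werneck [18] showed that a *pass* over each neighborhood takes $O(m\log n)$ time, and their algorithms are central to a later solver [15]. They start from a constructive solution, such as that of the *distance network heuristic* (DNH) [13]. On over a thousand benchmark instances, their combined search never needed twenty passes.

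This paper asks whether the number of passes stays small on every slightly noisy instance. We use the model of smoothed analysis [17]. An adversary fixes the graph and the *nominal* costs, and each cost then increases by an independent amount, uniform in $[0,\sigma]$. A *run* is a sequence of improving moves that continues until a local minimum is reached. It is *greedy* if each move is a best available one. It is *fair* if no vertex insertion or elimination remains improving throughout $p^2$ consecutive moves without being made. Repeated sweeps over the vertices, in any order, produce fair runs.

The answer depends on the neighborhood. Section 7 shows that key-path exchange converges in polynomially many moves with high probability, for any inverse-polynomial $\sigma$. Our main result, Theorem 6.1, shows that insertion combined with either kind of elimination does not. For every $\varepsilon>0$, there are instances with nominal costs in $[1,2]$ and $\sigma\ge n^{-\varepsilon}$ on which, with high probability, *every* fair or greedy run from the DNH solution makes $2^{n^{\Omega(1)}}$ moves. The DNH solution is the same tree for all outcomes of the noise. The bound extends to uniformly random pivoting.

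Most smoothed analyses of local search give upper bounds, which are polynomial for 2-opt [6] and several other problems [1, 9], and quasi-polynomial for single flips in Max-Cut and binary Max-CSP [3, 7]. The closest lower bound is due to Michel and Scott [14]. They show that a search flipping up to three vertices in Max-Cut *can* take $2^{\Omega(\sqrt n)}$ steps after perturbation. Their idea, which we use, is that subset sums of the perturbed weights approximate any target with exponentially small error [12]. The right subsets, however, are selected by a sequence of moves chosen with knowledge of the noise. They note that greedy pivoting avoids this sequence, and leave greedy and random pivoting open for their problem. We are not aware of a published superpolynomial smoothed bound for either rule, from a fixed start, for any combinatorial local search with a linear objective.

Christ and Yannakakis [4] have such a bound for policy iteration, using instances that tolerate *all* small perturbations. That approach cannot work for us. One perturbation makes every cost a multiple of $\sigma$, and then every run has $O(n/\sigma)$ moves.

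Our instances must therefore find the subsets themselves. Polynomial-time methods such as [11] reach only quasi-polynomial accuracy, so we proceed in stages. Once the noise is cancelled to within $\delta$, part of the instance can compute for about $1/\delta$ moves, up to polynomial factors. This suffices to search by brute force for subsets that measure the noise, and cancel it, to within $\delta/2$. Sections 2 and 3 show how to make local search execute programs, in the tradition of [5, 10, 16]. Section 4 builds the instance, and Section 5 describes the stages.

The result is a worst-case statement with a small exponent. It does not cover constant $\sigma$ or every pivoting rule. We also assume that moves are evaluated exactly on the current tree, so we do not model the marking scheme by which [18] postpones some moves within a pass.

## 2 Steiner Vertices

Our instances encode polynomials in Boolean variables. Until Section 6, the noise is uniform in $[0,1]$ and the costs are polynomially large.

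A *chain system* has a set $X$ of variables, a real *nominal bias* $\bar f_v$ for each $v\in X$, a starting vector $x^0\in\{0,1\}^X$ with at least 20 zeros, and a list of chains. A *chain* is a sequence $(v_1,\dots,v_j)$ of distinct variables with a *weight* $w\ge2$. It has $j$ *nominal increments*: the last is $w$ and the others are 2.

Let $L$ be 1000 times the sum of all nominal increments and all numbers $|\bar f_v|+4$. Let $Z=\{v:x^0_v=0\}$. We build a graph with the following nominal costs.

1. There is a terminal $r$. Each $v\in X$ is a Steiner vertex, joined to $r$ at cost $L$.
2. Each chain has a terminal adjacent to $v_1,\dots,v_j$ and $r$, in this order. Its first edge costs $1.2L$, and consecutive edges differ by the nominal increments.
3. Each $v\in X$ has three *private* terminals, built in the same way from the chain $(v)$ with weight $(L-\bar f_v)/3$.
4. One more Steiner vertex $q$ is joined to $r$ at cost $1.15L$. Each $v\in Z$ has a terminal $t_v$, joined to $q$ at cost $1.2L$ and to $v$ at cost $1.3L$.

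Consider a vertex set containing $T$ and $q$, and let $x_v=1$ if $v$ is *absent* from it. The MST of the induced subgraph joins each Steiner vertex to $r$ and attaches each other terminal by its cheapest available edge. Noise does not reorder the edges of a terminal other than $r$. Up to a constant, the tree therefore costs

$$\mathcal E(x)=-\sum_{v\in X}f_vx_v+\sum_{\text{chains}}\ \sum_{i=1}^{j}w_i\,x_{v_1}\cdots x_{v_i}.$$

We call $\mathcal E$ the *energy*. The *bias* $f_v$ accounts for the edge $(r,v)$ and the private terminals, and lies in $[\bar f_v-3,\bar f_v+4]$. Each *increment* $w_i$ is its nominal value plus the difference of two independent uniform variables, so it is positive. Different chains have independent increments. A chain whose first variable is 0 contributes nothing, whatever the noise.

A *flip* raises a variable to 1 or lowers it to 0, and its *gain* is the decrease in energy. The *load* on $v$ is the amount by which the chain terms grow when $v$ goes from 0 to 1. Lowering $v$ gains its load minus $f_v$, and raising it gains the opposite.

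**Lemma 2.1.** *Suppose no lowering has positive gain at $x^0$. For every outcome of the noise, DNH returns the same tree $S_0=\mathrm{MST}(G[T\cup Z])$, where the only improving move is to insert $q$. From then on, the improving moves are the flips with positive gain. Lowerings are insertions, and raisings are eliminations of either kind.*

*Proof.* All edges cost between $L$ and $1.6L$, so any edge is shorter than any two-edge path. In the trees above, every Steiner vertex is a key vertex and every key path is an edge. An improving key-path exchange would thus swap two edges of the induced subgraph, which cannot improve an MST.

Suppose $q$ is present. Eliminating $v\in X$ detaches only terminals adjacent to $r$, so both kinds of elimination reconnect them by their cheapest edges. Eliminating $q$ saves about $1.15L$, but loses at least about $0.1L$ for each $t_v$.

DNH expands the MST of the shortest-path distances between terminals, and then takes the MST of the induced subgraph. Every terminal other than $r$ has $r$ as its nearest terminal. The shortest path is a direct edge, except that $t_v$ goes through $v$ (at cost about $2.3L$, against at least $2.35L$). Hence DNH returns $S_0$.

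In $S_0$, inserting $q$ gains about $(0.1|Z|-1.15)L>0$. Other insertions are lowerings at $x^0$. Eliminating $v\in Z$ leaves $t_v$ without an edge to the tree. Reconnecting it by a path loses more than $L/2$, whereas no flip gains more than $L/100$. □

## 3 Programs

A *program* has $\ell$ lines and at most $\ell$ bits. Its *registers* are the bits and the current line number. A *state* gives a value to each register, and a *transition* changes one register. There are three kinds of lines:

- A *write* sets a bit to a constant, and moves to its successor once the bit has that value.
- A *test* moves to one of two successors, according to a bit.
- A *fork* may move to any of its successors, of which it has at most two. It halts if it has none.

Successors have larger line numbers, except in loops. Loops occupy disjoint intervals of lines. Each has its own counter $c_0,\dots,c_{b-1}$ and ends with the following lines, for $i=0,\dots,b-1$:

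- $A_i$: if $c_i=1$ go to $B_i$, and otherwise go to $C_i$.
- $B_i$: write $c_i\leftarrow0$ and go to $A_{i+1}$.
- $C_i$: write $c_i\leftarrow1$ and go to the first line of the loop.

Here $A_b$ is the first line after the loop. This block is entered only at $A_0$, and no other line writes the counter. Starting from zero, the loop runs $2^b$ times unless it is left early. A program without loops can evaluate any Boolean circuit of proportional size.

**3.1 Potentials.** The *progress* of a loop is $\sum_i2^ic_i$, with the following conventions. At $A_i$, $B_i$ and $C_i$, the bits below $c_i$ are read as 1. Bit $c_i$ itself is read as 1 at $B_i$ and as 0 at $C_i$. After the loop, all bits are read as 1. From any state, no transition decreases the progress of any loop, and a backward jump increases that of its own loop by at least 1. Define

$$\Phi=-2\ell\cdot(\text{total progress})-2\cdot(\text{line number})+[\text{a write is pending}].$$

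Every transition, from any state, decreases $\Phi$ by at least 1.

**3.2 Polynomials.** We use a variable $x_{R,a}$ for each register $R$ and each value $a$ it can take. Let $d$ be the number of registers, and let $n_R=\sum_ax_{R,a}$. A vector with all $n_R=1$ is *plain* and represents a state. A vector with one $n_R=2$ and all others 1 is *doubled* and represents two states that differ in $R$. A transition is simulated by two flips, passing through its doubled vector.

**Lemma 3.1.** *For a program with $\ell$ lines and counters of at most $b$ bits, one can compute in polynomial time a multilinear polynomial $H$ of degree at most four, with coefficients bounded by $2^b\,\mathrm{poly}(\ell)$, that has the following property. At a plain vector, or at the doubled vector of a transition, a flip decreases $H$ by at least 1 if it begins or completes a transition. Every other flip increases $H$ by at least 1.*

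*Proof.* Write $\Phi$ as a quadratic polynomial with at most one variable of each register in each monomial. Obtain $\tilde\Phi$ by replacing $x_{R,a}$ with $x_{R,a}(1-\frac12\sum_{a'\ne a}x_{R,a'})$. It equals $\Phi$ on plain vectors, and the average over the two states on doubled ones.

Whether some transition, in either direction, joins the values $a$ and $a'$ of $R$ depends on at most two other registers. Let $J_{R,a,a'}$ be its indicator, written as a polynomial of degree at most two. Set

$$H=2\tilde\Phi+D_1\sum_{R,\{a,a'\}}x_{R,a}x_{R,a'}(1-J_{R,a,a'})+D_2\Big[\sum_R(n_R-1)(n_R-2)+(|x|-d)(|x|-d-1)\Big],$$

where $|x|$ is the number of ones. Take $D_1=4\max|\Phi|+1$, so that doubled vectors without a transition exceed all plain vectors by at least 1. The bracket vanishes on plain and doubled vectors, and is at least 2 elsewhere. Take $D_2$ to be one more than the sum of the absolute coefficients of the first two terms. Finally, the doubled vector of a transition lies at least 1 below its source and at least 1 above its destination. □

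Chains produce only positive nonlinear terms. To meet this restriction, we will add a multiple of

$$N(x)=\sum_{i=2}^4\binom{|x|}{i}-\kappa|x|,\qquad\text{where }\ \kappa=\sum_{i=1}^3\binom di.$$

Every monomial of degree two, three or four has coefficient 1 in $N$. As a function of $|x|$, it is convex and takes equal values at $d$ and $d+1$. Adding a positive multiple of $N$ therefore preserves the property in Lemma 3.1.

## 4 The Instance

Let $s$ be a large integer. We build a chain system of size polynomial in $s$ that runs two programs. The *controller* has large gains and ignores the noise, but makes only polynomially many moves. The *worker* can run for much longer, but only after the controller has tuned its coefficients.

**4.1 The Worker.** For $1\le b\le s$, the program $P_b$ searches for a subset sum. Its input, given in the initial values of its bits, consists of $s$ pairs of numbers, a target, a tolerance, and an index $i\le s$. Numbers have $s$ integer and $3s$ fractional bits.

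The program loops over the $2^b$ ways of choosing one number from each pair, always taking the first number in pairs beyond the $b$th. It stops at the first choice whose sum is within the tolerance of the target. It has two *flag* bits, initially 1, and ends by clearing exactly one of them. This reports the choice in pair $i$ (or an arbitrary answer, if no sum qualifies).

Pad these programs so that they have the same $d$ registers and the same variable set $U$. Let $H_b$ be the polynomial of $P_b$, and let $h=\mathrm{poly}(s)$ be such that its coefficients are bounded by $h2^b$. Let $M$ be the number of subsets of $U$ with at most four elements, so that $M\ge s$ and $M\ge\kappa+1$. Define

$$K=1000M,\qquad\alpha=100Ks,\qquad F=K\alpha,\qquad\Gamma=Qs^3,$$

where $Q$ is the smallest power of two that is at least $40sM^2h$.

**4.2 The Apparatus.** The *apparatus* consists of $U$ and four more variables: a *balance* $z$, a *follower* $o$, and a *clock* $\tau_0,\tau_1$. The nominal biases are $2(\kappa+1)\alpha$ for each $u\in U$, $F$ for $z$, and 100 for the other three.

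Table 1 lists its chains. Each *gate* is the variable $x_{R,1}$ of a separate bit $R$ of the controller, which can thus turn the chain on and off.

| Purpose | Chain | Weight |
|---|---|---|
| clamp, for each $v\in U\cup\{z,o\}$ | $(\text{gate},v)$ | $2F$ |
| link, for each $v\in U\cup\{z\}$ | $(\text{gate},o,v)$ | 200 |
| clock | $(\tau_0,\tau_1)$ | 80 |
| clock, for $i=0,1$ | $(\text{gate}_i,\tau_i)$ | 50 |
| dial for $\{u_1,\dots,u_j\}$ | $(\text{gate},z,u_1,\dots,u_j)$ | $y_0/s$ |

*Table 1: Chains of the apparatus.*

Order $U$ arbitrarily. Each subset $\{u_1<\dots<u_j\}$ with $0\le j\le4$ has $2K$ *dials*. For every integer $y_0\in[\alpha,3\alpha]$, a dial has $\Gamma$ *groups* of nominal value $y_0$. A group consists of $s$ pairs of chains of the form shown in the table.

A *setting* of a dial picks one group and turns on one chain from each of its pairs. Its *value* is the sum of the last increments of these $s$ chains. A setting puts a load of at most $4\alpha$ on $z$. Dials for the empty set are called *rulers*, and their load on $z$ is exactly their value.

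**4.3 The Controller.** The program of the controller is given in Section 5. It has polynomial length, and its counters have $O(\log s)$ bits. Let $H$ and $N$ be its polynomials from Section 3.2. We form $WH+\Lambda N$, with $\Lambda$ large enough that all nonlinear coefficients are at least 2. Each nonlinear monomial becomes a chain whose weight is its coefficient. The linear coefficients, negated, become nominal biases.

Some forks have *guarded* successors. Such a line is reachable only from its fork and is associated with an apparatus variable $v$. We add the chain $(x_{\text{line}},v)$, with a weight exceeding all biases and all other increments combined (not counting the last increments of other guards). The two variables are then never both 1. The controller can take this branch only when $v=0$, and it waits while no branch is available.

Guard weights aside, the gain of a controller flip differs from its gain under $WH+\Lambda N$ only through noise, increments of nominal value 2, and apparatus chains. These contributions are bounded by a polynomial independent of $W$, and so are the gains of apparatus flips. We take $W$ to be four times this bound. The controller then executes its program correctly, and its improving flips gain more than any apparatus flip.

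In $x^0$, the controller is at its first line. All clamps and $\text{gate}_1$ are on, the other gates are off, and $\tau_0$ is the only apparatus variable at 1. No lowering improves, so Lemma 2.1 applies.

**4.4 Operations.** Fix a run that is fair or greedy. The controller uses four operations.

*Pausing.* The controller first executes an empty loop with at least $p^2$ iterations. Since $p$ grows only linearly with the counter length, $O(\log s)$ bits suffice. Then, for $i=0$ and $i=1$, it turns $\text{gate}_i$ on, turns $\text{gate}_{1-i}$ off, and waits for $\tau_i=0$.

The clock is stable until $\text{gate}_{1-i}$ is off. Its only improving flips are then to raise $\tau_{1-i}$, gaining between 13 and 25, and afterwards to lower $\tau_i$, gaining between 24 and 38. It ends the pause in its initial state, so these four gains are the same in every pause.

Let $g=0$ if the run is fair, and otherwise let $g$ be the least of the four gains. Almost surely, no flip in $U\cup\{z,o\}$ ever gains exactly $g$, because its gain involves its own edge to $r$ and $g$ does not. These flips have two properties.

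- (a) A flip whose gain stays above $g$ until it is made is made by the end of a pause.
- (b) A flip with gain below $g$ is never made, except while the controller waits for the worker.

For a fair run, (a) follows from the empty loop and (b) is trivial. For a greedy run, (a) holds because the pause contains a move of gain $g$. Property (b) holds because the controller or the clock always offers a gain of at least $g$.

*Resetting.* To give $U\cup\{z\}$ any desired values, the controller turns off all dials and links, clamps $o$ and the variables that should be 0, releases the others, and pauses. These variables no longer interact. Each one with the wrong value gains more than 90 by flipping, so (a) applies.

*Weighing.* This compares the load $Y$ that some dial chains put on a variable $v\in U\cup\{z\}$ with a threshold. We require that these chains, even with $v=1$, put a load below the bias on every other variable that is meant to be 1.

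The controller resets, turns the chains on one at a time, releases $v$ if it is clamped, and pauses. Only $v$ can move, and its load only grows as chains are turned on. If $v$ started at 1, it is lowered exactly when $Y>f_v+g$. If it started at 0, it is raised exactly when $Y<f_v-g$.

To read the outcome, the controller turns on the link of $v$, releases $o$, and pauses again. Raising $o$ gains more than 90 if $v=0$, and loses otherwise. It only adds to the load on $v$, so $v$ keeps its value by (b). Exactly one of $v$ and $o$ is now 0, and a fork guarded by these two variables tells the controller which.

*Running the worker.* Let $\mu=1/(h2^b)$. A *calibration* for $P_b$ consists of one dial setting for each nonempty subset of $U$ of size at most four, with the following property. Turn on these settings and no other chain containing a variable of $U$, and fix $z=1$. After the energy is multiplied by some positive constant, each of its nonconstant coefficients, as a polynomial in $U$, is within $\mu/(2M)$ of that of $\mu H_b+2\alpha N$. Gains then differ from their intended values by at most $\mu/2$, so the improving flips are those of Lemma 3.1.

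Given a calibration, the controller resets $z$ to 1 and $U$ to the initial state of $P_b$, including its input. It then turns on the settings. No variable is lowered meanwhile: partial loads are at most the final ones, and the load on $z$ is at most $4M\alpha<f_z$.

Next it releases the clamps on $U$. A clamp that is still on can delay the next step of $P_b$, but cannot make another flip improving. Finally, it waits at a fork guarded by the two variables $x_{\text{flag},1}$, and learns the output. We have shown:

**Lemma 4.1.** *Almost surely, in every fair or greedy run, there is a fixed $g\in[0,25]$ such that the controller can compare loads with $f_v+g$ and $f_v-g$ as described above. Given a calibration for $P_b$, it can also have $P_b$ executed on any input and read its output.*

## 5 Calibration

The controller works in stages $j=0,1,\dots$. In stage $j$, let

$$\delta=2^{1-j},\qquad\eta=\delta/1000,\qquad 2^b=\max\{1,\,1/(Q\delta)\}.$$

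The last stage is the one with $b=s$, so there are at most $2s$ stages. A setting is *admissible* in a stage if it picks the first chain of every pair beyond the $b$th. Each group has $2^b$ admissible settings.

**5.1 Lookups.** Say that a group *isolates* a number $y'$ if some admissible setting has value within $\eta/2$ of $y'$, and no other admissible setting has value within $4s\delta$ of $y'$. This is the only favorable event we need from the noise.

**Lemma 5.1.** *With probability at least $1-2^{-s}$, the following holds for every stage, every dial, every integer $y_0\in[\alpha,3\alpha]$, and every multiple $y'$ of $\eta/4$ with $|y'-y_0|\le3/4$. Some group of the dial with nominal value $y_0$ isolates $y'$.*

*Proof.* Fix a group and an admissible setting. Its value minus $y_0$ is a sum of $s$ independent variables, each the difference of two uniform ones. By the local limit theorem for densities [8, Section XV.5], this sum has density $\Theta(s^{-1/2})\ge1/s$ on $[-1,1]$. The value is therefore within $\eta/2$ of $y'$ with probability at least $\eta/s$.

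Condition on the chains of this setting. Any other setting uses a further chain, whose last increment has density at most 1. Its value is within $4s\delta$ of $y'$ with probability at most $8s\delta$. There are at most $1/(Q\delta)$ other admissible settings, so with probability at least $1/2$ none is this close.

The resulting events are disjoint for different settings. Hence the group isolates $y'$ with probability at least $2^b\eta/(2s)\ge1/(2000Qs)$. All $\Gamma$ groups fail with probability at most $e^{-s^2/2000}$, and there are $2^{O(s)}$ cases to consider. □

Assume from now on that this event occurs. Weighings cannot reveal the unit in which costs are expressed, so we choose one. We multiply all biases, increments and gains by $\lambda=F/(f_z+g)$, which does not affect the run. Now $f_z+g=F$ exactly. Since $|\lambda-1|\le30/F$, values of settings, increments of dials, and the biases in $U$ change by less than $0.1$. The controller does not need to know $\lambda$.

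We maintain the following invariant. At the start of a stage, the controller stores:

1. an estimate, accurate to within $\delta$, of every increment of every dial chain other than the first increment;
2. a calibration for $P_b$, if $b>0$.

In stage 0, nominal values are accurate enough and $b=0$. All numbers are kept with $3s$ fractional bits, and the slack in our inequalities absorbs the rounding.

To *look up* a target $y\in[\alpha,3\alpha]$ on a dial, let $y_0$ be the integer nearest to $y$. For each group of nominal value $y_0$, the controller seeks an admissible setting whose estimated value is within $2s\delta$ of $y$. If $b=0$, it checks the only candidate. Otherwise it runs the worker $s$ times on the estimates, once for each pair, and checks the answer. It lists the settings found.

**Lemma 5.2.** *All listed settings have value within $3s\delta$ of $y$, and at least one has value within $\eta$ of $y$.*

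*Proof.* Estimated values err by at most $s\delta$, which gives the first claim. Let $y'$ be the multiple of $\eta/4$ nearest to $y/\lambda$, and take a group that isolates $y'$. In the new unit, its isolated setting has value within $\eta$ of $y$, so it passes the check. Every other admissible setting of this group is more than $3s\delta$ from $y$, and fails. □

The controller does not know which listed setting is the accurate one. To set a dial *near* $y$ means to take any of them.

We will also use bisection. Suppose that, for each $t$ in an interval containing an unknown threshold, we can produce a load within $\Delta$ of $t$. Each weighing halves the interval while keeping the threshold within $\Delta$ of it. After $O(s)$ weighings we know the threshold to within $2\Delta$.

**5.2 Measuring.** Bisection alone has error of order $s\delta$, which is worse than the estimates we already have. To do better, we make many accurate copies of an unknown load and weigh them together.

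A *sample* is a ruler setting, possibly with one more dial chain and an assignment to $U$. We consider a sample whose load $y$ on $z$ has a known estimate $\hat y\in[1.9\alpha,2.4\alpha]$ with $|y-\hat y|\le2s\delta$. All weighings in this subsection start with $z=1$ and compare its load with $F$. Each role below is played by different rulers, and the $2K$ available are enough.

*Comparing.* Set each of $K/2$ rulers near $(F-\hat y-2\alpha)/(K/2)$. Their total load $B$ stays fixed, and is within $1.5Ks\delta$ of $F-\hat y-2\alpha$. On one more ruler, look up all multiples of $\eta$ within $2Ks\delta$ of $2\alpha$. Call the polynomially many listed settings *trimmers*.

The *rank* of a sample is the number of trimmers that, together with it and the $K/2$ fixed rulers, weigh more than $F$. The controller finds it by one weighing per trimmer. Rank is a nondecreasing function of the load of the sample.

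Suppose two samples have loads $y_1$ and $y_2>y_1+4\eta$, both within $6s\delta$ of $\hat y$. The midpoint of the interval $(F-B-y_2,\ F-B-y_1)$ is within $(1.5K+6)s\delta$ of $2\alpha$. By Lemma 5.2, some trimmer has value within $1.5\eta$ of this midpoint, and so lies in the interval. The second sample therefore has strictly larger rank.

*Copying.* On an unused ruler, look up all multiples of $\eta$ within $3s\delta$ of $\hat y$. Among the listed settings whose rank is at most that of our sample, choose one of maximum rank.

Its value is at most $y+4\eta$. Some listed setting has value in $[y-4\eta,y]$, and this one is eligible, so the chosen value is at least $y-8\eta$. We have copied $y$ to within $8\eta$.

*Amplifying.* Make $k=\lfloor(F-3\alpha)/\hat y\rfloor$ copies on different rulers. We have $300s\le k\le K$. Their total differs from $k\hat y$ by at most $3Ks\delta\le0.06\alpha$, so it falls short of $F$ by an amount in $[2\alpha,6\alpha]$.

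Two more rulers, each set near $t/2$, produce a load within $6s\delta$ of any $t$ in this range. Bisection thus gives the total of the copies to within $12s\delta$. Dividing by $k$, we obtain $y$ with error at most

$$8\eta+12s\delta/k<\delta/16.$$

**Lemma 5.3.** *With polynomially many operations, the controller can estimate to within $\delta/2$ every increment in part 1 of the invariant.*

*Proof.* Take a chain $(\text{gate},z,u_1,\dots,u_j)$ and an index $0\le i\le j$. Set $u_1,\dots,u_i$ to 1 and the rest of $U$ to 0. The load of the chain on $z$ is then the partial sum $w_2+\dots+w_{i+2}$ of its increments. This is at most $\alpha/4$. The load of the chain on each $u$ is also below $f_u$, as weighing requires.

Set near $2\alpha$ a ruler that does not contain this chain. Measure this setting alone, and then together with the chain. In both cases the stored estimates give a suitable $\hat y$. The difference is the partial sum, with error at most $\delta/8$. Differences of consecutive partial sums give the increments, with error at most $\delta/4$. □

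**5.3 Tuning.** It remains to calibrate the worker for the next stage. Let $b'$ be the value of $b$ in that stage, and assume $b'>0$. Then $2^{b'}=2/(Q\delta)$, and the next calibration has

$$\mu=\frac{Q\delta}{2h}\ge20sM^2\delta.$$

We need every coefficient to be correct to within $10sM\delta$. All lookups below use the estimates and the calibration of the current stage.

We first measure the bias of each $u\in U$. With $z=1$, setting $\kappa+1$ dials for $\{u\}$ near $t/(\kappa+1)$ puts a load within $3sM\delta$ of $t$ on $u$. This works for every $t$ within 100 of $\bar f_u$, and the load on $z$ stays below $f_z$. Bisection finds both $f_u+g$ and $f_u-g$ to within $6sM\delta$. Their average estimates $f_u$ with the same accuracy.

We then process the nonempty subsets $I$ in order of decreasing size. The coefficient of the monomial $I$ in the energy has three parts:

- the value of the setting chosen for $I$;
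- at most $sM$ increments of nominal value 2, from settings already chosen for larger sets that begin with $I$;
- the term $-f_u$, if $I=\{u\}$.

Subtract the estimates of the last two parts from the coefficient of $I$ in $\mu H_{b'}+2\alpha N$, and set a dial for $I$ near the result. The coefficients of $\mu H_{b'}$ are at most 1 in absolute value, and $\bar f_u=2(\kappa+1)\alpha$. The target is therefore $2\alpha\pm30sM$, which lies in $[\alpha,3\alpha]$. The error in the coefficient is at most

$$3s\delta+sM\delta+6sM\delta<10sM\delta.$$

Together with Lemma 5.3, this restores the invariant.

**Lemma 5.4.** *Under the events of Lemmas 4.1 and 5.1, the controller obtains a calibration for $P_s$. Its program has polynomial length and does not depend on the noise or on the run.*

*Proof.* There are at most $2s$ stages, each with polynomially many operations and polynomial-time computation between them. Unroll this computation into circuits. After each step, place one block of lines for each possible operation, skipped by a test unless that operation is requested. The only loops are those in pauses.

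No definition is circular. The worker depends only on $s$, the apparatus on the worker, and the program of the controller on the apparatus. The numbers $W$ and $\Lambda$, the guard weights, and $L$ are then fixed in this order. □

## 6 Passes

The last instruction of the controller runs $P_s$ on an input for which no sum qualifies. The worker then goes through all $2^s$ iterations of its loop.

**Theorem 6.1.** *For every $\varepsilon>0$, there are $\gamma>0$ and an infinite family of Steiner instances with the following properties. Each has nominal costs in $[1,2]$, a noise level $\sigma\ge n^{-\varepsilon}$, and a tree $S_0$ that DNH returns for every outcome of the noise. With probability at least $1-2^{-n^\gamma}$, every fair run and every greedy run from $S_0$ makes at least $2^{n^\gamma}$ moves. This holds for any subset of the four neighborhoods that includes Steiner-vertex insertion and at least one of the two eliminations.*

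*Proof.* Apply Lemma 2.1 to the chain system of Section 4. By Lemmas 4.1, 5.1 and 5.4, with probability at least $1-2^{-s}$, every fair or greedy run reaches the last instruction with a calibration for $P_s$. It then makes at least $2^s$ moves.

The size of the graph and the number $L$ are polynomial in $s$. Divide all costs by $L$, so that $\sigma=1/L$. Add terminals adjacent only to $r$, at nominal cost $1.2$, until $n\ge L^{1/\varepsilon}$. This changes neither $p$ nor the available moves. Since $n$ is still polynomial in $s$, we have $s\ge n^\gamma$ for some $\gamma>0$. □

A *sweeping pass* tests the insertion and the elimination of each Steiner vertex once, and makes each move that is improving when tested. The order may change between passes and may depend on the noise.

**Corollary 6.2.** *On the instances of Theorem 6.1, starting from $S_0$, each of the following holds with probability at least $1-2^{1-n^\gamma}$. A search by sweeping passes needs at least $2^{n^\gamma}/(2n)$ passes. A search that picks a uniformly random improving move makes at least $2^{n^\gamma}$ moves.*

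*Proof.* A sweeping pass makes at most $2p$ moves. Any $p^2$ consecutive moves thus contain a complete pass, and the run is fair.

Under random pivoting there are at most $2p$ improving moves at any time. A given move stays improving and is skipped $p^2$ times in a row with probability at most $e^{-p/2}$. Under the events used in Theorem 6.1, a run with fewer than $2^s$ moves must be unfair. This has probability at most $2^s\cdot2p\,e^{-p/2}\le2^{-s}$, because $p\ge|U|\ge s^2$. □

## 7 Key Paths

Key-path exchange behaves differently. Its gain is controlled by a shortest-path problem specified by only four vertices, so the isolation argument of Beier and Vöcking [2] applies directly.

We recall that argument. Fix any family of edge sets, and suppose its two cheapest members differ in cost by at most $t$. Take an edge $e$ that belongs to exactly one of them. The cheapest member containing $e$ and the cheapest member avoiding $e$ also differ by at most $t$. Given the other costs, this confines the cost of $e$ to an interval of length $2t$. Summing over $e$, the event has probability at most $2mt/\sigma$.

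**Theorem 7.1.** *Take any graph with nominal costs in $[0,2]$, and let $0<\sigma,\beta\le1$. With probability at least $1-\beta$, every run, from any starting tree and using any of the four moves, contains at most $6mn^5/(\beta\sigma)$ key-path exchanges.*

*Proof.* For every two pairs of vertices, consider the family of simple paths that join either pair. Let $t=\beta\sigma/(2mn^4)$. With probability at least $1-\beta$, in each of these at most $n^4$ families the two cheapest members differ by more than $t$.

Consider an improving exchange, and take the family given by the endpoints of the old path and those of the new path. Every member connects the two pieces of the tree, so the new path is a cheapest member. The old path is another member, and hence the exchange gains more than $t$. The starting tree costs at most $3n$, which leaves room for at most $3n/t$ exchanges. □
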